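# The Critical Dimension for Ensemble Estimation of Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In any fixed dimension, divergences between sufficiently smooth distributions can be estimated at the parametric rate. We determine how fast the dimension $d$ may grow with the sample size $N$ before this fails. Consider distributions with an arbitrary unknown support in $[0,1]^d$ whose likelihood ratio has bounded partial derivatives up to order $s$. The transition occurs at $d\sim\ln N/(2\ln\Lambda)$, where $\Lambda\in(1.883,1.923)$ is the value of a one-dimensional extremal problem. This location is the same for every smooth nondegenerate $f$-divergence and for every $s$ from $(\frac12+\eta)d$ to infinity, $\eta>0$. For $N\approx b^d$ with $b\ge2.4$, the minimax mean squared error is $1/N+\Lambda^{2d}/N^2$ up to subexponential factors. A weighted ensemble attains this rate and obeys a central limit theorem below the critical dimension. For infinitely smooth densities on the full cube, we also find the exact error exponent of the $L_2^2$ divergence at every exponential sample size.

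## I. Introduction

Estimates of information divergence are used to bound classification error, to select features, and to compare populations. In these tasks the dimension $d$ is often comparable to the logarithm of the sample size $N$, and plug-in estimators are then badly biased.

Moon, Sricharan, Greenewald, and Hero [1] display this effect as a phase transition in the $(d,N)$ plane. Their ensemble estimator EnDive has mean squared error (MSE) $O(1/N)$ without knowledge of the support. It requires $s\ge d$ derivatives, or $s>d/2$ for certain functionals. They conclude that, given enough smoothness, ensemble weighting eliminates the transition [1, Fig. 1].

Their theorems hold $d$ fixed, however, and do not control the dependence of the constants on $d$. They leave open the question behind the figure: for which pairs $(d,N)$ can a divergence be estimated at the parametric rate? Our contributions are as follows.

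1. We locate the transition exactly for $f$-divergences with a smooth likelihood ratio and an unknown support (Theorem 4). It occurs at $N\approx\Lambda^{2d}$, that is, at
$$d\sim\frac{\ln N}{2\ln\Lambda},\qquad 0.765<\frac1{2\ln\Lambda}<0.790 .$$
Once $s$ exceeds a fixed multiple of $d$ larger than $d/2$, further smoothness does not move it.
2. We construct an ensemble estimator whose MSE is $O(1/N)$ uniformly over dimensions below this level. It is asymptotically normal about the true divergence (Theorem 3 and Corollary 1).
3. For the general functionals of [1] on the full cube, we show that the transition also occurs at $d=\Theta(\ln N)$. For the $L_2^2$ divergence with $s=\infty$, we give a formula for the entire error exponent (Theorem 5).

### A. Related Work

We use the following smoothness class. As in [1], one constant controls the partial derivatives of all orders.

**Definition 1.** *Fix $K_H>1$ and $0<\epsilon_0<1<\epsilon_\infty$, independent of $d$. For $s\in\mathbb N\cup\{\infty\}$, let $\|u\|_{C^s}=\sup_{|\nu|\le s}\|D^\nu u\|_\infty$, where $\nu$ runs over multi-indices. The class $\Sigma_d(s)$ consists of the functions $u\in C^s([0,1]^d)$ with $\|u\|_{C^s}\le K_H$ and $\epsilon_0\le u\le\epsilon_\infty$.*

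In fixed dimension with a known support, the parametric rate for nonlinear integral functionals requires $s\ge d/4$ [2], [3]. Weighted ensembles for entropy were introduced in [4]. Berrett and Samworth [5] proved efficiency of weighted nearest neighbor estimators of two-sample functionals.

Nguyen et al. [6] impose smoothness on the likelihood ratio alone. In that setting, Holzmann and Meister [7] obtain the parametric rate and asymptotic normality for $s>d/2$, under a geometric condition on the unknown support. Bach [8] gives closed-form kernel estimators of a class of $f$-divergences. The nonparametric rates in these works treat $d$ as fixed.

McDonald [9] studies density estimation with growing $d$. For the unit ball of $\|\cdot\|_{C^\infty}$, Novak and Woźniakowski [10] showed that uniform approximation needs at least $2^{\lfloor d/2\rfloor}$ linear measurements; see [11] for later work. Results of that kind show that the cost is exponential. Here we find the exact base of the exponential, through matching upper and lower bounds. We know of no earlier result of this type for divergence estimation over these classes.

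Several of our tools are standard. The weak estimator applies averaged constant-step stochastic gradient descent [12] to the least-squares ratio criterion of [13]. The ensemble weights are those of the generalized jackknife [14], and a related bias reduction by sample splitting appears in [15]. The lower bounds use restricted invertibility [16], moment matching as in [17], [18], and random perturbations as in [2].

### B. Organization and Notation

Section II analyzes a weak estimator of the likelihood ratio and selects its kernel. Section III forms the ensemble. Section IV gives the minimax rates. The longer proofs are in the appendices.

The Euclidean norm is $|\cdot|$, and the $L_2(\mu)$ norm is $\|\cdot\|_\mu$. The Shannon entropy of a probability vector $\pi$, in nats, is $H(\pi)$. Constants $C$ and $c$ never depend on $N$ or $d$.

## II. The Weak Estimator

We observe $N$ i.i.d. points $X_i$ from a distribution $\mu$. For each $a=1,\dots,q$, we also observe an independent sample of $N$ points $Y_{a,i}$ from the distribution $\theta_a\,d\mu$. The target is
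$$G=\int\phi(\theta(x))\,d\mu(x),\qquad\theta=(\theta_1,\dots,\theta_q).\tag{1}$$

For $q=1$, $d\mu=f_2\,dx$ and $\theta=f_1/f_2$, this is an $f$-divergence. For $q=2$, $\mu$ uniform on the cube and $\phi(t_1,t_2)=g(t_1,t_2)t_2$, it is the functional $\int g(f_1,f_2)f_2$ of [1]. In the second case the $X_i$ can be simulated.

We make three assumptions.

- $(\mathcal A.1)$: $\epsilon_0\le\theta_a\le\epsilon_\infty$.
- $(\mathcal A.2)$: $\|\theta_a\|_{\mathcal H}\le K_H$, where $\mathcal H$ is a separable Hilbert space of functions with a known measurable reproducing kernel $K$, and $K(x,x)\le A$ for some $A\ge1$.
- $(\mathcal A.3)$: $\phi$ is infinitely differentiable near $[\epsilon_0,\epsilon_\infty]^q$.

After multiplying by a cutoff, which does not change $G$, we take $\phi$ to be smooth and compactly supported on $\mathbb R^q$. Nothing is assumed about $\mu$.

### A. The Averaged Kernel Ratio Estimator

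Fix $a$ and write $r=\theta_a$, $Y_t=Y_{a,t}$ and $K_x=K(x,\cdot)$. Given a block of $n$ observations and a parameter $\delta>0$, set $\gamma=\delta/A$ and
$$r_0=0,\qquad r_t=r_{t-1}+\gamma\big(K_{Y_t}-r_{t-1}(X_t)K_{X_t}\big),\qquad\hat r=\frac1n\sum_{t=0}^{n-1}r_t.\tag{2}$$
This takes $O(n^2)$ kernel evaluations.

### B. Convergence Rates

The ensemble needs more than a bound on the error of $\hat r$. It needs the error to split into a small part and an exactly centered part.

**Theorem 1.** *Assume $(\mathcal A.1)$ and $(\mathcal A.2)$, and let $\delta\le\delta_0(\epsilon_\infty)$. Put $\beta=K_H^2A/(\delta n)$. Then $\hat r=r+B+W$, where:*

1. $\mathbb E\|B\|_\mu^4\le2\beta^2$;
2. *$\mathbb EW(x)=0$ and $\mathbb E|W(x)|^p\le C_p\delta^{p/2}$ for all $x$ and all $p\ge1$;*
3. *$\mathbb E\big(\int\psi W\,d\mu\big)^2\le C\|\psi\|_\mu^2/n$ for all $\psi\in L_2(\mu)$.*

*The constants depend only on $\epsilon_\infty$ and $p$.*

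### C. The Optimal Kernel

The dimension enters Theorem 1 only through $A$. We therefore seek a kernel that covers $\Sigma_d(s)$ with $A$ as small as possible. For a vector-valued function $U=(U_1,\dots,U_p)$, define
$$[U]^2=\sum_{j=1}^p\|U_j\|_\infty^2 .$$

**Definition 2.** *A smooth curve $F$ from an interval to $\mathbb R^p$ is* admissible *if $|F^{(k)}(x)|\le1$ for all $x$ and all $k\ge0$. Unless stated otherwise, the interval is $[0,1]$. Define*
$$\Lambda=\sup\big\{[F]^2:\ p\ge1,\ F:[0,1]\to\mathbb R^p\text{ admissible}\big\}.$$

**Theorem 2.** *We have*
$$1.883<\big(\cos\tfrac12+2\sin\tfrac14\big)^2\le\Lambda\le\Big(\sqrt{\tfrac34}+\sqrt{\tfrac{13}{48}}\Big)^2<1.923.\tag{3}$$
*For every $\sigma>1/2$ and $\eta>0$ there is a constant $C$ with the following property. For all $d$ and all $s\ge\sigma d$, there is a separable reproducing kernel Hilbert space $\mathcal H$ of continuous functions on $[0,1]^d$ such that*
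$$\|u\|_{\mathcal H}\le\|u\|_{C^s}\quad\text{for all }u,\qquad K(x,x)\le C(\Lambda+\eta)^d .$$

The kernel depends only on $d$ and $\sigma$, but it is obtained by duality. For $s\ge2d$, Appendix B also gives an explicit product kernel with $A=1.923^d$.

### D. Proof Sketches of Theorems 1 and 2

The recursion (2) is affine, so its error is the sum of the propagated initial error and the propagated noise. One contraction inequality controls both. Appendix A gives the details.

For Theorem 2, Pietsch's theorem reduces the problem to the $d$-dimensional analogue of $\Lambda$. We bound that quantity by removing coordinates successively. Each removal may consume many derivatives, while only $\sigma$ per coordinate are available on average. A potential function of the remaining derivative budget handles this difficulty. Appendix B gives the details.

## III. Weighted Ensemble Estimation

### A. Choosing the Weights

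Split the first $Ln$ observations of each sample into $L$ blocks of size $n$. Running (2) on each block, for each $a$, gives independent estimates $\hat\theta^{(1)},\dots,\hat\theta^{(L)}$. For a nonempty $J\subset\{1,\dots,L\}$, let $\hat\theta_J$ be their average over $J$.

Put $\psi_0(t)=\phi(t)-t\cdot\nabla\phi(t)$ and $\psi_a=\partial_a\phi$. On the remaining $N'=N-Ln$ observations, compute
$$\tilde G_J=\frac1{N'}\sum_{i>Ln}\Big(\psi_0(\hat\theta_J(X_i))+\sum_{a=1}^q\psi_a(\hat\theta_J(Y_{a,i}))\Big).\tag{4}$$
The ensemble estimator is
$$\tilde G_w=\sum_{l=1}^Lw(l)\binom Ll^{-1}\sum_{|J|=l}\tilde G_J,\qquad w(l)=\frac{(-1)^{L-l}\,l^L}{l!\,(L-l)!}.$$
Taking the $L$th finite difference of the monomial $l^{L-j}$ gives
$$\sum_lw(l)=1,\qquad\sum_lw(l)\,l^{-j}=0\quad(1\le j\le L-1).\tag{5}$$
These constraints have the form used in [1], [4]. Here $l$ counts blocks, whereas there it indexes a bandwidth. The number of constraints, and hence the size of the weights, will not depend on $d$.

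### B. The Ensemble Estimator

Let $\tilde G_*$ be (4) with the true $\theta$ in place of $\hat\theta_J$. It has mean $G$ and variance $v/N'$, where
$$v=\operatorname{Var}\psi_0(\theta(X_1))+\sum_a\operatorname{Var}\psi_a(\theta(Y_{a,1}))\le C .$$

**Theorem 3.** *Assume $(\mathcal A.1)$–$(\mathcal A.3)$. Fix $0<\kappa<1/3$ and take $L=\lceil1/\kappa\rceil$, $n=\lceil N^{1-\kappa}\rceil$ and $\delta=N^{-2\kappa}$. For $N\ge N_0$,*
$$\mathbb E(\tilde G_w-\tilde G_*)^2\le C\big(A^2N^{6\kappa-2}+N^{-1-\kappa}\big).\tag{6}$$
*The constants $C$ and $N_0$ depend only on $\kappa,q,\phi,K_H,\epsilon_\infty$.*

*Proof.* Write $\hat\theta^{(i)}=\theta+B^{(i)}+W^{(i)}$, applying Theorem 1 to each coordinate. The averages $B_J$ and $W_J$ obey the same moment bounds.

Condition on the blocks. Since the $\psi_a$ are Lipschitz, the conditional variance of $\tilde G_J-\tilde G_*$ is at most $C\|\hat\theta_J-\theta\|_\mu^2/N$. Its expectation is at most $C(\beta+\delta)/N$. The conditional mean is $\int\Delta_x(B_J(x)+W_J(x))\,d\mu(x)$, where
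$$\Delta_x(z)=\phi(\theta(x)+z)-z\cdot\nabla\phi(\theta(x)+z)-\phi(\theta(x)).$$

The function $\Delta_x$ and its gradient vanish at $0$, and its derivatives of each order are bounded uniformly in $x$ and $z$. Let $\Delta_x^{(j)}$ be its $j$th derivative at $0$, viewed as a $j$-linear form. Expanding first in $y$ and then in $z$ gives
$$\Delta_x(y+z)=\sum_{j=2}^L\Big(\frac{\Delta_x^{(j)}(z,\dots,z)}{j!}+\frac{\Delta_x^{(j)}(y,z,\dots,z)}{(j-1)!}\Big)+O\big(|y|^2+|z|^{L+1}+|z|^{2L}\big).$$
Take $y=B_J(x)$ and $z=W_J(x)$. By Theorem 1, the integral of the remainder has second moment at most $C(\beta^2+\delta^{L+1})$.

Expand each multilinear term over block indices $(i_1,\dots,i_j)\in J^j$. Write $(l)_k=l(l-1)\cdots(l-k+1)$. A tuple with $k$ distinct entries lies in a fraction $(l)_k/(L)_k$ of the sets of size $l$. Its total coefficient in the ensemble is therefore
$$\frac1{(L)_k}\sum_lw(l)\,(l)_k\,l^{-j}.$$
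Now $(l)_kl^{-j}$ is a polynomial in $1/l$ of degree at most $j-1$, and its constant term is zero unless $k=j$. By (5), only tuples with distinct entries survive.

What remains is a bounded linear combination of boundedly many terms
$$\int\Delta_x^{(j)}\big(Z^{(i_1)}(x),W^{(i_2)}(x),\dots,W^{(i_j)}(x)\big)\,d\mu(x),\qquad Z\in\{B,W\},$$
whose arguments come from independent blocks. Condition on all blocks except $i_j$ and apply part 3 of Theorem 1. Parts 1 and 2 then bound the second moment of such a term by $C(\beta+\delta)/n$.

The left side of (6) is thus at most $C\big(\beta^2+\delta^{L+1}+(\beta+\delta)/n\big)$. Since $1/n\le\beta\le K_H^2AN^{3\kappa-1}$, the result follows. ∎

### C. Central Limit Theorem

**Corollary 1.** *Fix $\sigma>1/2$ and $\eta>0$, and assume $(\mathcal A.3)$. Use the kernel of Theorem 2 and a sufficiently small fixed $\kappa$. Then*
$$N\,\mathbb E(\tilde G_w-G)^2=v+o(1)\qquad(N\to\infty),$$
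*uniformly over $d\le(1-\eta)\ln N/(2\ln\Lambda)$, $s\ge\sigma d$, distributions $\mu$ on $[0,1]^d$, and $\theta_a\in\Sigma_d(s)$. Along any such sequence with $v$ bounded away from zero, $\sqrt{N/v}\,(\tilde G_w-G)$ converges in distribution to a standard normal variable.*

*Proof.* By Theorem 2, $A\le N^{1/2-4\kappa}$ for small $\kappa$ and large $N$. So (6) is $O(N^{-1-\kappa})$. The statistic $\tilde G_*$ is an average of $N'\sim N$ bounded i.i.d. terms, and the Berry–Esseen theorem applies. ∎

For $f$-divergences, $v$ is the usual efficient variance from the fixed-dimensional theory [5], [7].

## IV. Minimax Rates in Growing Dimension

Throughout this section, $d\to\infty$ and $N^{1/d}\to b\in(1,\infty)$.

### A. Unknown Support

Let $g$ be smooth on $(0,\infty)$ with $g''(1)\ne0$, and let $G=\int g(f_1/f_2)f_2$. This covers the Kullback–Leibler, Hellinger, $\chi^2$ and Henze–Penrose divergences, and the Rényi-$\alpha$ divergence integral.

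Let $\mathcal R(N,d,s)$ be the minimax MSE from $N$ observations of each density. The model consists of all pairs of densities on $[0,1]^d$ with $f_1=rf_2$ for some $r\in\Sigma_d(s)$. Thus $f_2$ and its support are arbitrary.

**Theorem 4 (Critical dimension).** *Fix $\sigma>1/2$ and let $\sigma d\le s\le\infty$.*

1. *If $b>\Lambda^2$, then $\mathcal R=\Theta(1/N)$. If $b<\Lambda^2$, then $\mathcal R\ge N^{-1+c}$ for some $c>0$ and all large $d$.*
2. *If $b\ge2.4$, then*
$$\lim_{d\to\infty}\mathcal R^{1/d}=\max\Big\{\frac1b,\ \frac{\Lambda^2}{b^2}\Big\}.\tag{7}$$
*For every $b$, the right side bounds $\limsup\mathcal R^{1/d}$ from above.*
3. *If $b\le1.75$, then $\mathcal R^{1/d}\to1$. No estimator then has a polynomial rate in $N$.*

Since $3.54<\Lambda^2<3.70$, formula (7) holds on both sides of the transition. The lower bounds hold even for $s=\infty$, while the upper bounds need only $s\ge\sigma d$.

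The same constant appears in both bounds for the following reason. A nearly extremal curve in Definition 2 yields $D$ points at which a smooth ratio can take independent values of size about $\varepsilon$, with $D\varepsilon^2\approx\Lambda^d$. If each point has mass slightly below $1/N$, these points contribute about $D\varepsilon^2/N$ to the divergence. They are observed too rarely for this contribution to be estimated. Appendix C contains the proof.

### B. Densities on the Cube

Now let $f_1,f_2\in\Sigma_d(s)$ be densities on the whole cube. Let $G=\int\phi(f_1,f_2)\,dx$, where $\phi$ satisfies $(\mathcal A.3)$ and $\partial_1^2\phi(1,1)\ne0$. Denote the minimax MSE by $\mathcal R_\square$.

For an admissible $F$, let $\lambda_k(F)$ be the eigenvalues of $\int_0^1FF^{\mathsf T}dx$. Define
$$M(\alpha)=\sup_F\sum_k\lambda_k(F)^\alpha\qquad(0<\alpha\le1),$$
$$\Gamma(b)=\inf_{0<\alpha\le1}\Big(\frac{M(\alpha)}{b^{2(1-\alpha)}}\Big)^{\frac2{2-\alpha}},\qquad b_\square=\inf_{0<\alpha<2/3}M(\alpha)^{\frac2{2-3\alpha}} .$$

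**Theorem 5.** *We have $1.9<b_\square<2.5$, and the following hold.*

1. *For every $s\le\infty$, $\liminf\mathcal R_\square^{1/d}\ge\max\{1/b,\Gamma(b)\}$. If $b<b_\square$, this exceeds $1/b$, so the parametric rate fails.*
2. *For $G=\int(f_1-f_2)^2$ and $s=\infty$,*
$$\lim_{d\to\infty}\mathcal R_\square^{1/d}=\max\{1/b,\Gamma(b)\}$$
*for every $b>1$. In this case $\mathcal R_\square=\Theta(1/N)$ when $b>b_\square$.*
3. *For general $\phi$, if $s\ge\sigma d$ with $\sigma>1/2$ and $b>\Lambda^2$, then $\mathcal R_\square=\Theta(1/N)$.*

The proof is in Appendix D.

## V. Conclusion

For smooth likelihood ratios on an unknown support, weighted ensembles attain the parametric rate up to dimension about $0.78\ln N$, and no estimator attains it beyond that level. The threshold is determined by the one-dimensional constant $\Lambda$. Its numerical value refers to the normalization in Definition 1.

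Several questions remain open. We have not determined the exponent in Theorem 4 for $1.75<b<2.4$, although we have shown that the parametric rate fails there. For nonquadratic functionals on the full cube, the critical base is located only in $[b_\square,\Lambda^2]$. Finally, Theorem 4 places the smoothness on the ratio. When $d$ grows, this condition does not follow from smoothness of the two densities with the same constants, and that model may have a different threshold.

## Appendix A. Proof of Theorem 1 (Weak Estimator)

In this appendix, unmarked norms and inner products are those of $\mathcal H$. Define
$$\Pi_tv=v-\gamma v(X_t)K_{X_t},\qquad\xi_t=K_{Y_t}-r(X_t)K_{X_t}.$$
The operator $\Pi_t$ is self-adjoint and $\mathbb E\xi_t=0$. For $\gamma A=\delta\le1$,
$$\|\Pi_tv\|^2\le\|v\|^2-\gamma v(X_t)^2,\qquad\mathbb E\langle v,\xi_t\rangle^2\le2\epsilon_\infty^2\|v\|_\mu^2.\tag{8}$$
We have $r_t-r=B_t+W_t$, where
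$$B_0=-r,\quad B_t=\Pi_tB_{t-1},\qquad W_0=0,\quad W_t=\Pi_tW_{t-1}+\gamma\xi_t .$$
Let $B$ and $W$ be the averages over $0\le t<n$. Let $\mathcal F_t$ be generated by the first $t$ pairs.

*Part 1.* Put $a_t=\|B_t\|_\mu^2$. By (8), $\gamma a_t\le\|B_t\|^2-\mathbb E[\|B_{t+1}\|^2\mid\mathcal F_t]$ and $\|B_t\|\le K_H$. Telescoping gives $\mathbb E[\sum_{t'\ge t}a_{t'}\mid\mathcal F_t]\le K_H^2/\gamma$. Hence
$$\mathbb E\Big(\sum_ta_t\Big)^2\le2\,\mathbb E\sum_ta_t\sum_{t'\ge t}a_{t'}\le2K_H^4/\gamma^2 .$$
Since $\|B\|_\mu^2\le n^{-1}\sum_ta_t$, part 1 follows.

*Part 2.* Since $\Pi_t$ is independent of $W_{t-1}$, induction gives $\mathbb EW_t=0$. With $c_0=5\epsilon_\infty^2$, we claim that
$$\mathbb Ee^{\langle v,W_t\rangle}\le e^{c_0\gamma\|v\|^2}\qquad\text{whenever }\gamma\|v\|^2\le1.\tag{9}$$
This is clear for $t=0$. For the inductive step, condition on $(X_t,Y_t)$ and apply (9) at time $t-1$ to $\Pi_tv$. By (8),
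$$\mathbb Ee^{\langle v,W_t\rangle}\le e^{c_0\gamma\|v\|^2}\,\mathbb Ee^Z,\qquad Z=\gamma\langle v,\xi_t\rangle-c_0\gamma^2v(X_t)^2 .$$
We have $\gamma\|v\|_\infty\le\gamma\sqrt A\,\|v\|\le\sqrt\delta$. So $|Z|\le1$ for small $\delta$, and
$$\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1+\big(-c_0+4\epsilon_\infty^2+2c_0^2\delta\big)\gamma^2\|v\|_\mu^2\le1 .$$
This proves (9). Taking $v=\pm K_x/\sqrt\delta$ gives $\mathbb Ee^{|W_t(x)|/\sqrt\delta}\le2e^{c_0}$. The moment bounds follow for each $W_t$, and hence for $W$.

*Part 3.* Define $T$ by $\mathbb E\Pi_t=I-\gamma T$. Then $\langle v,Tv'\rangle=\int vv'\,d\mu$ and $0\preceq\gamma T\preceq I$. Write
$$W_t=(I-\gamma T)W_{t-1}+\gamma\zeta_t,\qquad\zeta_t=\xi_t-W_{t-1}(X_t)K_{X_t}+TW_{t-1}.$$
The $\zeta_t$ are martingale differences. For $\psi\in\mathcal H$, summing a geometric series gives
$$\int\psi W\,d\mu=\frac1n\sum_{t=1}^{n-1}\langle v_t,\zeta_t\rangle,\qquad v_t=\big(I-(I-\gamma T)^{n-t}\big)\psi .$$
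The spectral theorem gives $\|v_t\|_\mu\le\|\psi\|_\mu$. By (8) and part 2,
$$\mathbb E\langle v_t,\zeta_t\rangle^2\le4\epsilon_\infty^2\|v_t\|_\mu^2+2\int v_t^2\,\mathbb EW_{t-1}^2\,d\mu\le C\|\psi\|_\mu^2 .$$
Orthogonality proves the claim for $\psi\in\mathcal H$. It extends by continuity to the closure of $\mathcal H$ in $L_2(\mu)$. A general $\psi$ may be replaced by its projection onto this closure, because $W\in\mathcal H$. ∎

## Appendix B. Proof of Theorem 2 (Optimal Kernel)

### A. One Dimension

Let $\Lambda(\ell)$ be the supremum in Definition 2 for an interval of length $\ell$. Let $\Lambda_k(\ell)$ be the same supremum when only derivatives of order at most $k$ are constrained. Stretching a curve shows that both are nondecreasing in $\ell$.

**Lemma 1.** *The bounds (3) hold, and $\Lambda(\ell)\le\ell\Lambda$ for all $\ell\ge1$.*

*Proof.* For the lower bound, let $(p_0,q_0)=\cos\frac12\cdot(\cos\frac14,\sin\frac14)$. On $[-\frac12,\frac12]$, set
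$$F(x)=\Big(\frac{p_0+\sin x}{\sqrt2},\ \frac{p_0-\sin x}{\sqrt2},\ q_0+\cos x-\cos\tfrac12\Big).$$
Every derivative of positive order has norm one. The triangle inequality gives $|(p_0,q_0+\cos x-\cos\frac12)|\le\cos x$, so $|F|\le1$. Evaluate the three coordinates at $\frac12$, $-\frac12$ and $0$, respectively:
$$[F]^2\ge\big(p_0+\sin\tfrac12\big)^2+\big(q_0+1-\cos\tfrac12\big)^2=\big(\cos\tfrac12+2\sin\tfrac14\big)^2 .$$

For the upper bounds, let $f$ be a scalar function on $[-\ell/2,\ell/2]$ with endpoint values $E\pm O$. Put $y=2x/\ell$. Then
$$f(x)=E+Oy+\int\mathcal G(x,z)f''(z)\,dz,\qquad\int\mathcal G(x,z)^2dz=\frac{\ell^3(1-y^2)^2}{48},$$
where $\mathcal G$ is the Dirichlet Green function of $d^2/dx^2$. Since $y^2+(1-y^2)^2\le1$,
$$\|f\|_\infty\le|E|+\Big(O^2+\frac{\ell^3}{48}\int f''^2\Big)^{1/2}.\tag{10}$$
Apply this to each coordinate of an admissible $F$, so that $E$ and $O$ become vectors. Minkowski's inequality gives
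$$[F]\le|E|+\big(|O|^2+\ell^4/48\big)^{1/2},\qquad|E|^2+|O|^2\le1,\quad|O|\le\ell/2 .$$
For $\ell\le1.1$ the right side is largest at $|O|=\ell/2$. Taking $\ell=1$ completes (3). Using also Cauchy–Schwarz, we obtain
$$\Lambda(\ell)\le1+\frac{\sqrt{13}}4\ell+\frac{\ell^4}{48}\quad(1\le\ell\le1.1),\qquad\Lambda(\ell)\le2+\frac{\ell^4}{24}\quad(\ell>0).$$
Both bounds are convex in $\ell$. Checking endpoints shows that they are below $1.883\,\ell$ on $[1.05,1.1]$ and $[1.1,2.2]$, respectively. Splitting an interval in half gives $\Lambda(2\ell)\le2\Lambda(\ell)$, which covers $\ell>2.2$.

It remains to treat $1\le\ell\le1.05$. Choose signs $\omega_j$ so that $|F_j|$ is maximized on $\omega_j[0,\ell/2]$. Then
$$[F]^2\le\Lambda+2\int_{1/2}^{\ell/2}\sum_j|F_j(\omega_jt)F_j'(\omega_jt)|\,dt .$$
Write $F(\pm t)=E\pm O$. As above, $|E|^2+|O|^2\le1$ and $|O|\le t$, so
$$\sum_jF_j(\omega_jt)^2\le(|E|+|O|)^2\le1+2t\sqrt{1-t^2}.$$
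The same bound holds for the admissible curve $F'$, and therefore for the integrand. This bound is concave and increasing on $[0.5,0.525]$. Its average over $[1/2,\ell/2]$ is thus at most its value at $0.5125$, which is less than $1.881$. Hence $\Lambda(\ell)\le\Lambda+1.881(\ell-1)\le\ell\Lambda$. ∎

**Lemma 2.** *For each $\ell$, $\Lambda_k(\ell)$ decreases to $\Lambda(\ell)$ as $k\to\infty$.*

*Proof.* The inequality $\|f\|_\infty^2\le\ell^{-1}\int f^2+2\int|ff'|$ gives, for any $C^1$ curve,
$$[F]^2\le\sup|F|^2+2\ell\,\sup|F|\,\sup|F'|.\tag{11}$$
In particular, $\Lambda_k(\ell)$ is finite for $k\ge1$. Choose a feasible curve $F_k$ within $1/k$ of this supremum.

Fix $m$, and project $F_k$ orthogonally onto the span of its values at the midpoints of $m$ equal subintervals. This moves the curve by at most $\ell/m$ and preserves the derivative bounds. After adding zero coordinates if necessary, the projection equals $\iota_k\Phi_k$, where $\Phi_k$ takes values in $\mathbb R^m$ and $\iota_k$ is a linear isometry.

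By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of $\Phi_k$ converges uniformly, with each derivative, to an admissible $\Phi$. Each $\iota_k\Phi$ is admissible. Apply (11) to $F_k-\iota_k\Phi$ and use the triangle inequality for $[\cdot]$:
$$\lim_k\Lambda_k(\ell)^{1/2}\le\Lambda(\ell)^{1/2}+\ell\,(m^{-2}+4/m)^{1/2}.$$
Let $m\to\infty$. ∎

### B. Many Dimensions

Let $V(d,s)$ be the supremum of $[U]^2$ over all $p$ and all $U\in C^s([0,1]^d;\mathbb R^p)$ with $|D^\nu U|\le1$ for $|\nu|\le s$. This is the squared 2-summing norm of the inclusion $C^s\to C^0$. Such norms are multiplicative under injective tensor products [19]. The next lemma obtains the same growth rate with only $\sigma d$ derivatives in total.

**Lemma 3.** *For $\sigma>1/2$ and $\eta>0$, we have $V(d,s)\le C(e^{2\eta}\Lambda)^d$ whenever $s\ge\sigma d$.*

*Proof.* Since $V$ is nonincreasing in $s$, we may take $s$ finite.

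*Slicing.* Let $U$ be feasible for $V(d,s)$. Write $x=(t,x')$ with $t\in[0,1]^m$ and $m<d$. Let $(t_j,x_j')$ maximize $|U_j|$, and put $\Phi_j(t)=U_j(t,x_j')$. For fixed $t$, the function $D_t^\nu U(t,\cdot)$ is feasible for $V(d-m,s-|\nu|)$. Therefore
$$[\Phi]=[U],\qquad|D^\nu\Phi(t)|^2\le V(d-m,s-|\nu|).\tag{12}$$

*Constants.* Choose $\frac12<\tau<\min(\sigma,1)$, and then $m$ such that $m'=\lfloor m/2\rfloor+1\le\tau m$. There is $C_0\ge1$ such that, for every integer $R\ge1$ and every vector-valued $\Phi$ on $[0,1]^m$,
$$|D^\nu\Phi|\le R^{|\nu|}\ \text{ for all }|\nu|\le m'\quad\Longrightarrow\quad[\Phi]^2\le C_0R^m.\tag{13}$$
To see this, divide the cube into $R^m$ subcubes and rescale each one. Apply the Sobolev embedding $W^{m',2}\subset L_\infty$ to every coordinate on every subcube, and sum.

Choose an integer $R_1\ge2$ with $C_0R_1^{m(1-2\tau)}\le1$. Lemmas 1 and 2, applied on a finite grid and combined with monotonicity, give $k_0$ such that
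$$\Lambda_{k_0}(R)\le e^\eta R\Lambda\qquad(1\le R\le R_1).\tag{14}$$
Let $\rho(z)=\ln R_1$ for $z\le2m+k_0$. After that point, let $\rho$ decrease with slope $-\eta/(k_0+1)$ until it reaches zero, and then remain zero. Put
$$h(z)=\exp\Big(2\int_z^\infty\rho\Big)\ge1,\qquad\lambda=e^{2\eta}\Lambda .$$

*Induction.* We show by induction on $d$ that
$$V(d,s)\le C_0\lambda^dh(z)\qquad\text{whenever }z:=s-\tau d\ge m.\tag{15}$$
For $d\le m$, add dummy variables and use (13) with $R=1$. Now let $d>m$.

Suppose first that $z<m+k_0$. Slice off $m$ coordinates. For $k=|\nu|\le m'$, the new value of $z$ is $z+\tau m-k$. It lies in $[z,2m+k_0]$, where $\rho=\ln R_1$. By (12) and the induction hypothesis,
$$|D^\nu\Phi|^2\le C_0\lambda^{d-m}h(z)R_1^{-2\tau m}R_1^{2k}.$$
Then (13) and the choice of $R_1$ give (15).

Suppose next that $z\ge m+k_0$. Slice off one coordinate and set $R=e^{\rho(z-k_0)}$. For $k\le k_0$, the new value $z+\tau-k$ is at least $m$. Since $\rho$ is nonnegative and nonincreasing, and $\frac12<\tau<1$,
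$$h(z+\tau-k)\le h(z+\tau)R^{2k}\le h(z)e^{-\rho(z+1)}R^{2k}.$$
Stretch the interval to length $R$. By (12), the induction hypothesis and (14),
$$[U]^2\le C_0\lambda^{d-1}h(z)\,e^{\rho(z-k_0)-\rho(z+1)}\,e^\eta\Lambda\le C_0\lambda^dh(z).$$
This proves (15).

If $s\ge\sigma d$ and $d\ge m/(\sigma-\tau)$, then $z\ge m$ and $h(z)\le h(m)$. For the finitely many smaller $d$, the Sobolev embedding shows that $V(d,\lceil\sigma d\rceil)$ is finite. ∎

### C. Construction of the Kernel

We use Pietsch's domination theorem [20, Thm. 2.12] in the following form. Let $\Omega$ be compact, and let $T$ be a linear map from a closed subspace of $C(\Omega)$ to a Banach space. Suppose that
$$\sum_j\|Tu_j\|^2\le V\sup_\Omega\sum_ju_j^2$$
for every finite family. Then there is a probability measure $\varpi$ on $\Omega$ with $\|Tu\|^2\le V\int u^2\,d\varpi$ for all $u$.

We may take $s=\lceil\sigma d\rceil$. Let $\Omega=\{\nu:|\nu|\le s\}\times[0,1]^d$, and identify $u\in C^s$ with the function $(\nu,x)\mapsto D^\nu u(x)$. The inclusion $T:C^s\to C^0$ satisfies the hypothesis with $V=V(d,s)$. So $T$ extends to the closure of $C^s$ in $L_2(\varpi)$, with norm at most $\sqrt V$.

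Let $\mathcal H$ be the range of this extension, with the quotient norm. It is a separable Hilbert space of continuous functions satisfying $\|u\|_{\mathcal H}\le\|u\|_{C^s}$ and $\|u\|_\infty^2\le V\|u\|_{\mathcal H}^2$. Thus $K(x,x)\le V(d,s)$, and Lemma 3 completes the proof. ∎

*An explicit kernel.* Put $e_0=\sqrt{3/4}$ and $o_0=\sqrt{13/48}$. With the notation of (10) and $\ell=1$, consider the Hilbert norm
$$\|f\|^2=\frac{E^2}{e_0}+\frac1{o_0}\Big(O^2+\frac1{48}\int f''^2\Big).$$
Its kernel is $e_0+o_0\big(yy'+48\int\mathcal G(x,z)\mathcal G(x',z)\,dz\big)$, with diagonal at most $e_0+o_0$. Also $\sum_j\|F_j\|^2\le e_0+o_0$ whenever $|F|,|F'|,|F''|\le1$. Applying this one variable at a time bounds the squared norm of $u$ in the $d$-fold tensor product by $(e_0+o_0)^d\|u\|_{C^{2d}}^2$. After rescaling, the product kernel has $A\le(e_0+o_0)^{2d}<1.923^d$.

## Appendix C. Proof of Theorem 4 (Critical Dimension)

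Theorems 2 and 3 give
$$\mathcal R\le C\big(N^{-1}+(\Lambda+\eta)^{2d}N^{6\kappa-2}\big)$$
for arbitrarily small $\eta$ and $\kappa$. Together with the boundedness of $G$, this proves all the upper bounds.

For the bound $\mathcal R\ge c/N$, take $f_2=1$ and $f_1=1+t(x_1-\frac12)$. The resulting function $G(t)$ has $G''(0)\ne0$, so $G'(t_0)\neq0$ for some small $t_0$. Le Cam's two-point bound at $t_0$ and $t_0+N^{-1/2}$ applies. The same argument gives $\mathcal R_\square\ge c/N$.

The remaining lower bounds use the following standard fact [21, Sec. 2.7.4]. Suppose that two priors each give probability $1-o(1)$ to the model, and that their mixture laws are at total variation distance $o(1)$. Suppose also that, with probability $1-o(1)$, their values of $G$ lie in two intervals at distance $\Delta$. Then the minimax MSE is at least $c\Delta^2$.

### A. Random Smooth Functions and Interpolation Points

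**Lemma 4.** *Fix $p$. Let $F_1,\dots,F_d$ be admissible curves in $\mathbb R^p$, and let $T:(\mathbb R^p)^{\otimes d}\to\mathbb R^D$ be a linear contraction. Put $U(x)=T(F_1(x_1)\otimes\cdots\otimes F_d(x_d))$. If $v$ has independent centered coordinates in $[-1,1]$, then $\|\langle v,U\rangle\|_{C^\infty}\le d$ with probability $1-o(1)$.*

*Proof.* Every partial derivative of $\langle v,U\rangle$ is a value of the multilinear form $\langle v,T(y_1\otimes\cdots\otimes y_d)\rangle$ on a product of unit balls. The unit ball has a $1/(2d)$-net of size at most $(5d)^p$. Replacing the $y_i$ by net points one at a time shows that the norm of the form is at most twice its maximum on the product of nets. By Hoeffding's inequality, that maximum exceeds $d/2$ with probability at most $2(5d)^{pd}e^{-d^2/8}$. ∎

Fix an admissible $F$ and a probability measure $\mu_0$ on $[0,1]$ with finite support and rational weights. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\int FF^{\mathsf T}d\mu_0$. For a probability vector $\pi$ on their indices, set
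$$\mathcal E(\pi)=H(\pi)+\sum_k\pi_k\ln\lambda_k.\tag{16}$$

**Lemma 5.** *If $H(\pi)>0$, there are $D=e^{dH(\pi)+o(d)}$ distinct points $x_i\in[0,1]^d$ and a contraction $T$ such that $U=TF^{\otimes d}$ satisfies $U(x_i)=\varepsilon e_i$. Here $(e_i)$ is the standard basis of $\mathbb R^D$ and $\varepsilon^2=e^{d\mathcal E(\pi)+o(d)}$.*

*Proof.* Consider the index sequences of length $d$ of one fixed type, with types tending to $\pi$. There are $D_0=e^{dH(\pi)+o(d)}$ of them. They give orthonormal eigenvectors of $(\int FF^{\mathsf T}d\mu_0)^{\otimes d}$ with a common eigenvalue
$$\vartheta=\exp\Big(d\sum_k\pi_k\ln\lambda_k+o(d)\Big).$$
Let $P$ take coordinates along these eigenvectors. The measure $\mu_0^{\otimes d}$ is uniform on a finite multiset, say of size $n_0$. Over this multiset, the vectors $y_x=PF^{\otimes d}(x)/\sqrt{n_0\vartheta}$ satisfy $\sum_xy_xy_x^{\mathsf T}=I_{D_0}$.

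The restricted invertibility theorem of Spielman and Srivastava [16] implies that any such family contains $\lfloor D_0/4\rfloor$ vectors whose Gram matrix is at least $\frac{D_0}{4n_0}I$. Let $x_i$ be the corresponding points, and put $\varepsilon^2=D_0\vartheta/4$. The map sending $PF^{\otimes d}(x_i)$ to $\varepsilon e_i$, and vanishing on the orthogonal complement of their span, is a contraction. Compose it with $P$. ∎

### B. Moment Matching

**Lemma 6.** *In the setting of Lemma 5,*
$$\liminf\frac1{2d}\ln\mathcal R(N,d,\infty)\ge\mathcal E(\pi)-\big(\ln b-H(\pi)\big)_+ .$$

*Proof.* Use $m+1$ of the points, labeled $x_0,\dots,x_m$, where $m=\min(D-1,N)$. Fix $\kappa>0$ and an integer $k_0>(\ln b)/\kappa$. Put $\tau=e^{-\kappa d}$, so that $m\tau^{k_0+1}\to0$.

*The priors.* Under hypothesis $h\in\{0,1\}$, independently for $1\le i\le m$, draw $j_i\sim\mathrm{Bin}(k_0+1,\frac12)$ and put $t_i=1+j_i$. Let $z_i$ be a uniform random sign if $j_i\equiv h\pmod2$, and let $z_i=0$ otherwise.

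Since $\mathbb E[(-1)^{j_i}t_i^k]=0$ for $k\le k_0$, all mixed moments of $(t_i,z_i)$ of total degree at most $k_0$ agree under the two hypotheses. On the other hand, $\chi_h=\mathbb E_h[z_i^2/t_i]$ satisfies
$$\chi_0-\chi_1=2^{-k_0-1}\int_0^1(1-y)^{k_0+1}dy>0.\tag{17}$$

Set $v_i=z_i/t_i$ for $1\le i\le m$, and set the other coordinates of $v$ to zero. Let $u=d^{-2}\langle v,U\rangle$ and $a=\varepsilon/d^2$. Then $u(x_0)=0$ and $u(x_i)=av_i$. Define
$$Q_2=\delta_{x_0}+\frac\tau N\sum_{i=1}^mt_i\delta_{x_i},\qquad Q_1=(1+u)Q_2=\delta_{x_0}+\frac\tau N\sum_{i=1}^m(t_i+az_i)\delta_{x_i}.$$
Both measures have total mass between $1$ and $1+O(\tau)$. Let $P_1,P_2$ be their normalizations. The likelihood ratio is $r=(1+u)/(1+\bar u)$, where $\bar u=\int u\,dP_2$. By Lemma 4, with probability $1-o(1)$ we have $\|r-1\|_{C^\infty}=O(1/d)$, and hence $r\in\Sigma_d(\infty)$.

*Separation.* Since $\int(r-1)\,dP_2=0$, Taylor's theorem gives
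$$G-g(1)=\big(\tfrac12g''(1)+o(1)\big)\Big(\int u^2dP_2-\bar u^2\Big).$$
By the law of large numbers, $\int u^2dP_2=(\tau a^2m/N)(\chi_h+o_P(1))$. Also $\mathbb E\bar u^2\le\tau^2a^2m/N^2$, which is negligible. By (17), the two priors separate $G$ by $c\,\tau a^2m/N$.

*Indistinguishability.* First observe independent Poisson processes with intensities $2NQ_1$ and $2NQ_2$. The counts at $x_0$ have the same law under both hypotheses. At $x_i$ with $i\ge1$, their conditional means are $2\tau(t_i+az_i)$ and $2\tau t_i$.

The total count at $x_i$ exceeds $k_0$ with probability $O(\tau^{k_0+1})$. Each of the finitely many other outcomes has conditional probability equal to a polynomial of degree at most $k_0$ in the two means, up to an error $O(\tau^{k_0+1})$. By moment matching and independence over $i$, the two mixtures are at total variation distance $O(m\tau^{k_0+1})=o(1)$.

With probability $1-o(1)$, each process has at least $N$ points. Ordering them randomly and keeping the first $N$ gives i.i.d. samples from $P_1$ and $P_2$. So the two mixtures for fixed sample size $N$ are also at distance $o(1)$.

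*Densities.* Replace each atom of $P_2$ by the uniform distribution on a small cube in $[0,1]^d$ containing it. Call the resulting density $f_2$, and take $f_1\propto(1+u)f_2$. For fixed $N$ and $d$, the priors have finite support and $u$ is continuous. As the cubes shrink, the values of $G$ converge to those above, and $f_1$ approaches the correspondingly smoothed $P_1$ in total variation. Thus all conclusions persist for sufficiently small cubes.

We obtain $\mathcal R\ge c\,\big(\tau\varepsilon^2m/(d^4N)\big)^2$. Take logarithms, let $d\to\infty$, and then let $\kappa\to0$. ∎

### C. Choice of the Curve

For part 3, take $F(x)=(\sqrt3/2,\,x-\frac12)$ and $\mu_0$ uniform on $\{0,1\}$. The eigenvalues are $(\frac34,\frac14)$. For $\pi=(\frac34,\frac14)$ we have $\mathcal E(\pi)=0$ and $e^{H(\pi)}=4/3^{3/4}>1.75$. Lemma 6 applies.

For part 2, take an admissible $F$ with $[F]^2$ close to $\Lambda$. Give a maximizer $x_j$ of $|F_j|$ the weight $\mu_j=F_j(x_j)^2/[F]^2$. The matrix with rows $\sqrt{\mu_j}\,F(x_j)^{\mathsf T}$ has nonzero singular values $\sqrt{\lambda_k}$. Their sum is at least the sum of its absolute diagonal entries, which is $[F]$. After a small perturbation to rational weights, we may therefore assume, for any small $\eta>0$, that
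$$S:=\sum_k\sqrt{\lambda_k}\ge\sqrt\Lambda-\eta>1.37 .$$
Set $\pi_k=\sqrt{\lambda_k}/S$. Since each $\lambda_k\le1$, we have $H(\pi)>0$. By (16),
$$\mathcal E(\pi)+H(\pi)=2\ln S.\tag{18}$$

It remains to bound $H(\pi)$. Interpolation at $k$ Chebyshev nodes gives a polynomial curve $P_k$ of degree less than $k$ with
$$\sup|F-P_k|\le\varepsilon_k:=\frac2{4^kk!}.\tag{19}$$
This is the scalar interpolation bound applied to $\langle F,e\rangle$ for each unit vector $e$. The curve $P_k$ lies in a subspace of dimension at most $k$, so $\sqrt{\lambda_{k+1}}\le\varepsilon_k$.

Gibbs' inequality states that $H(\pi)\le\ln\sum_ke^{-c_k}+\sum_k\pi_kc_k$ for any numbers $c_k$. With $c_k=(k-2)_+\ln10$, it gives
$$H(\pi)\le\ln\frac{19}9+\frac{\ln10}{1.37}\sum_{k\ge2}(k-1)\varepsilon_k<0.7473+0.1244<\ln2.4,$$
since the sum is less than $0.074$. For $b\ge2.4$, Lemma 6 and (18) yield $\liminf\mathcal R^{1/d}\ge S^4/b^2$. Letting $\eta\to0$ proves (7).

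Finally, we check that $\liminf\mathcal R^{1/d}>1/b$ for every $b<\Lambda^2$. Parts 2 and 3 cover $b\ge2.4$ and $b\le1.75$. For $1.75<b<2.4$, monotonicity of $\mathcal R$ in $N$ gives
$$\liminf\mathcal R^{1/d}\ge(\Lambda/2.4)^2>0.61>1/b .$$
This completes part 1. ∎

## Appendix D. Proof of Theorem 5 (Cube)

Part 3 follows from Theorems 2 and 3 with $q=2$, together with the bound $\mathcal R_\square\ge c/N$ from Appendix C. In this appendix, $\mathcal E(\pi)$ is defined by (16) using the eigenvalues $\lambda_k(F)$ for Lebesgue measure. By (19), $M(\alpha)$ is finite.

### A. Lower Bound

Let $\mathcal K$ be the convex hull of all pairs $(H(\pi),\mathcal E(\pi))$, over admissible $F$ and probability vectors $\pi$. Fix $(h,e)\in\mathcal K$, written as a finite convex combination.

Divide the first $d-1$ coordinates into groups with the corresponding proportions. In each group, rotate the associated curve so that its components are orthogonal in $L_2[0,1]$. Keep the products of components whose indices have one fixed type tending to the associated $\pi$. Multiply these products across groups, and multiply the result by $x_d-\frac12$.

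This gives a map $U=(U_1,\dots,U_D)$ of the form in Lemma 4. Its components are orthogonal, have integral zero, and have a common squared norm $\vartheta$. Moreover,
$$\ln D=dh+o(d),\qquad\ln(D\vartheta)=de+o(d).$$
Let $v$ consist of independent signs, and put $u=a\langle v,U\rangle$. Choose $a\le d^{-2}$ so that
$$\varrho:=\|u\|_2^2=a^2D\vartheta=d^{-4}\min\{D\vartheta,\ \sqrt D/N\}.$$
Condition on the event $\|u\|_{C^\infty}\le1/d$, which has probability $1-o(1)$. Compare $(f_1,f_2)=(1+u,1)$ with $(1,1)$. If $v,v'$ are independent unconditioned sign vectors, the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2\le(1+o(1))\,\mathbb E\exp\big(Na^2\vartheta\langle v,v'\rangle\big)\le(1+o(1))\exp\Big(\frac{N^2\varrho^2}{2D}\Big)\to1 .$$
Taylor's theorem gives $G-\phi(1,1)=(\frac12\partial_1^2\phi(1,1)+o(1))\varrho$. Hence
$$\liminf\frac{\ln\mathcal R_\square}{2d}\ge\sup_{\mathcal K}\min\Big\{e,\frac h2-\ln b\Big\}=\inf_{0\le t\le1}\sup_{\mathcal K}\Big(te+(1-t)\Big(\frac h2-\ln b\Big)\Big).$$
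The equality is the minimax theorem, which applies because the expression is affine in each argument and $[0,1]$ is compact.

At $t=0$ the supremum is infinite, since admissible curves can have any rank. For $t>0$, put $\alpha=2t/(1+t)$ and use the identity
$$\max_\pi\big((1-\alpha)H(\pi)+\alpha\mathcal E(\pi)\big)=\ln\sum_k\lambda_k^\alpha.\tag{20}$$
The supremum then equals $\big(\ln M(\alpha)-2(1-\alpha)\ln b\big)/(2-\alpha)$. This proves $\liminf\mathcal R_\square^{1/d}\ge\Gamma(b)$.

### B. Upper Bound for the $L_2^2$ Divergence

The case $\alpha=1$ corresponds to the trivial bound $\mathcal R_\square\le C$. Fix $\alpha\in(0,1)$ and $M'>M(\alpha)$, and put $p=\alpha/(1-\alpha)$. We first construct an orthonormal basis $(\varphi_k)$ of $L_2[0,1]$ and weights $c_k>0$ such that
$$\sum_kc_k^{-p}\le M',\qquad\sum_kc_k\Big|\int F\varphi_k\Big|^2\le M'\quad\text{for every admissible }F.\tag{21}$$

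For $k\ge m$, use the normalized Legendre polynomial of degree $k$ and $c_k=1/\varepsilon_k$. By (19), the corresponding coefficient of $F$ has norm at most $\varepsilon_k$. So these indices contribute arbitrarily little to both sums when $m$ is large.

For the remaining indices, let $C_F$ be the Gram matrix of the first $m$ vector-valued Legendre coefficients of $F$. By Bessel's inequality, its eigenvalues are dominated by the $\lambda_k(F)$. Thus $\operatorname{tr}C_F^\alpha\le M(\alpha)$. These matrices form a bounded convex set, because $(\sqrt t\,F,\sqrt{1-t}\,\tilde F)$ is admissible whenever $F$ and $\tilde F$ are.

For $\zeta>0$, let $C_*$ maximize $\operatorname{tr}(C+\zeta I)^\alpha$ over the closure of this set. Put $Q=(C_*+\zeta I)^{\alpha-1}$. First-order optimality gives
$$\operatorname{tr}QC_F\le\operatorname{tr}QC_*\le\operatorname{tr}(C_*+\zeta I)^\alpha=\operatorname{tr}Q^{-p}\le M(\alpha)+m\zeta^\alpha .$$
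Use the eigenvectors and eigenvalues of $Q$ for the first $m$ basis functions and weights. For small $\zeta$, this proves (21).

For a multi-index $\mathbf k$, let $\varphi_{\mathbf k}$ and $c_{\mathbf k}$ be the corresponding products. Then
$$\sum_{\mathbf k}c_{\mathbf k}\Big(\int u\,\varphi_{\mathbf k}\Big)^2\le M'^d\|u\|_{C^\infty}^2.\tag{22}$$
Indeed, for any finite set of indices $\mathbf k'$ in the last $d-1$ variables, consider the curve
$$x_1\mapsto\Big(\sqrt{c_{\mathbf k'}}\int u(x_1,x')\varphi_{\mathbf k'}(x')\,dx'\Big)_{\mathbf k'}.$$
By induction, each of its derivatives has squared norm at most $M'^{d-1}\|u\|_{C^\infty}^2$. Applying (21) proves (22).

We now use the usual projection estimator [22]. Keep the indices with $c_{\mathbf k}\le t$. Their number is $D\le t^pM'^d$. With $Y_{a,i}\sim f_a$, let $\xi_i$ be the vector of differences $\varphi_{\mathbf k}(Y_{1,i})-\varphi_{\mathbf k}(Y_{2,i})$ over these indices. Estimate $G$ by the average of $\langle\xi_i,\xi_j\rangle$ over $i\ne j$.

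By (22), the bias is at most $4K_H^2M'^d/t$. Since $\operatorname{Cov}\xi_i\preceq2\epsilon_\infty I$ and $|\mathbb E\xi_i|\le\|f_1-f_2\|_2$, the variance is at most $C(1/N+D/N^2)$. Choosing $t^{2+p}=N^2M'^d$ gives
$$\mathcal R_\square\le\frac CN+C\Big(\frac{M'^d}{N^{2(1-\alpha)}}\Big)^{\frac2{2-\alpha}}.\tag{23}$$
Taking $d$th roots and optimizing over $M'$ and $\alpha$ proves the limit in part 2.

### C. The Threshold

The ratio of the $\alpha$th term in $\Gamma(b)$ to $1/b$ is $(M(\alpha)b^{-y})^{2/(2-\alpha)}$, where $y=1-3\alpha/2$. If $b>b_\square$, this is less than one for some $\alpha$, and (23) gives $\mathcal R_\square=O(1/N)$.

If $b<b_\square$, then $M(\alpha)b^{-y}$ is at least $(b_\square/b)^y$ for $y>0$, and at least $b^{|y|}$ for $y<0$. It also stays away from one near $y=0$, because $M(\alpha)\ge M(0.9)>1$ there, as the next curve shows. Hence $\Gamma(b)>1/b$.

Take $F(x)=(\cos(x-\frac12),\sin(x-\frac12))$, whose eigenvalues are $(1\pm\sin1)/2$. For $\pi=(0.65,0.35)$ we have $H(\pi)>0.647$ and $\mathcal E(\pi)>-0.294>-H(\pi)/2$. By (20), $\ln M(\alpha)\ge(1-3\alpha/2)H(\pi)$. Thus $b_\square\ge e^{0.647}>1.9$.

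For the upper bound, interpolate an admissible $F$ at the zeros of the Legendre polynomial of degree $k$. The error is at most $1/k!$ times the absolute value of the monic Legendre polynomial. Integrating its square gives
$$\lambda_{k+1}(F)\le\frac1{2k+1}\Big(\frac{k!}{(2k)!}\Big)^2 .$$
The cube roots of these bounds, $1,\ 12^{-1/3},\ 720^{-1/3},\ 100800^{-1/3},\dots$, sum to less than $1.575$. Therefore $b_\square\le M(1/3)^2<2.5$. ∎
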